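# Analysis of the Reach of a Demonstration in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse reinforcement learning (IRL) with state-action rewards, a demonstration at one state places no constraint on the policy at any other state. This paper asks how much it nevertheless says about the other states when rewards are weighed by volume or by a Gaussian prior. Under the flat prior, the total change of belief over all states can exceed the change at the demonstrated state by a worst-case factor of $(1-\gamma^2)^{-1/2}+O(\sqrt{1-\gamma})$, where $\gamma$ is the discount factor. The worst case is taken over all dynamics, all other data, and all numbers of states and actions. Under a Gaussian prior there is a phase transition. When the demonstrations are precise enough, one bit of further feedback substantially changes the belief at only a bounded number of states. Otherwise it can do so at arbitrarily many. We locate the critical precision up to a factor $1+O(1-\gamma)$.

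## 1 Introduction

IRL seeks the rewards that explain observed behavior in a Markov decision problem (MDP). Ng and Russell [13] described these rewards when the optimal policy is known everywhere. Melo, Lopes and Ferreira [10] extended the description to perturbed and incomplete policies. Their solution works one state at a time: a reward is a shaping term [12] plus an advantage function, and an observation at a state restricts only the advantages at that state.

This might suggest that tabular IRL does not generalize at all. However, the rewards compatible with different policies occupy different volumes, so a Bayesian learner [15] does revise its beliefs about states that were not demonstrated. The volume factor is known [4, 9]. To our knowledge, the amount of generalization it produces has not been studied.

We give two results. The first concerns the flat prior, and shows that a demonstration reaches at most about $\sqrt{H/2}$ states, where $H=1/(1-\gamma)$ is the horizon (Theorem 4). The upper and lower bounds differ by an additive term that vanishes as $\gamma\to1$. At $\gamma=0.99$, for instance, the worst-case factor lies between $7.08$ and $7.11$.

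The second result concerns a Gaussian prior of variance $\sigma^2$ and feedback of any kind. Suppose the advantages at each state are known to lie in a set of diameter $\delta$. We show that the worst-case susceptibility of the posterior to new information is essentially

$$\frac{1}{\sqrt{1-\gamma^2}-\delta^2/(4\sigma^2)},$$

and is infinite when the denominator is not positive (Theorem 8).

Along the way we obtain three further facts:

- With two actions and no other data, the worst-case factor is exactly $(1-\gamma^2)^{-1/2}$. It is approached by a corridor, whose optimal policy is distributed as an Ising chain.
- Under the flat prior, $k$ adaptive queries add at most $O(k\sqrt H)$ correctly predicted actions, and this is tight.
- On grids of dimension one, two, and three or more, the factor has order $\sqrt H$, $\ln H$ and $1$, respectively.

## 2 Background

### 2.1 Markov Decision Problems

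We consider a finite state space $\mathcal X$ with $n$ states, a finite action space $\mathcal A$ with $m\ge2$ actions, transition probabilities $\mathsf P(x,a,y)$, and a discount factor $\gamma\in(0,1)$. A reward is any function $r:\mathcal X\times\mathcal A\to\mathbb R$. For a deterministic or stochastic policy $w$, we write $\mathsf P_w$ for its transition matrix.

### 2.2 Values and Advantages

Let $V$ be the optimal value function of $r$ and $A=Q^*-V$ its advantage function. Each row $A_x=A(x,\cdot)$ belongs to

$$\Omega=\{\alpha\in\mathbb R^{\mathcal A}:\ \max_a\alpha(a)=0\}.$$

We write $\pi(x)$ for the optimal action, that is, the zero of $A_x$, with ties broken by a fixed rule. Define

$$(BV)(x,a)=V(x)-\gamma\sum_y\mathsf P(x,a,y)V(y).$$

The inverse Bellman equation of [10] reads

$$r=BV+A. \tag{1}$$

It is a bijection between rewards and pairs $(V,A)\in\mathbb R^{\mathcal X}\times\Omega^{\mathcal X}$.

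## 3 Inverse Reinforcement Learning with a Reward Prior

We now put a measure on the solutions of (1) and recall what is known about it.

### 3.1 The Posterior

A perturbed demonstrator chooses $a$ at $x$ with probability proportional to $e^{\eta A(x,a)}$. Observations at $x$ therefore involve only $A_x$. We represent them by a finite nonzero measure $\phi_x$ on $\Omega$, called the *evidence* at $x$. This covers the situations in [10].

- For sampled actions, $\phi_x$ is the likelihood times surface measure. It is finite once every action has been seen at $x$, or if advantages are assumed bounded.
- For an exactly observed perturbed policy, $\phi_x$ is a point mass.
- For an unobserved state, $\phi_x$ is surface measure restricted by a common bound on the advantages. The value of the bound will not affect the law of $\pi$ under the flat prior.
- An observed optimal action $a$ restricts $\phi_x$ to $\{\pi(x)=a\}$.

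On the region where $\pi$ is fixed, the coordinates $r(x,\pi(x))$ form the vector $(I-\gamma\mathsf P_\pi)V$. Every other coordinate is $A(x,a)$ plus a function of $V$. Hence $dr=\det(I-\gamma\mathsf P_\pi)\,dV\,dA$. Giving $r$ the prior $N(0,\sigma^2I)$ and integrating out $V$ yields the posterior

$$\mu(dA)\ \propto\ \det(I-\gamma\mathsf P_\pi)\;e^{-\mathcal E(A)/(2\sigma^2)}\prod_x\phi_x(dA_x),\qquad \mathcal E(A)=\min_V\|A+BV\|^2. \tag{2}$$

The *flat prior* is the limit $\sigma=\infty$, in which the exponential disappears. It also results from Lebesgue measure on the rewards whose value function lies in a fixed box.

Throughout, $\mu_y$ is the law of $\pi(y)$ under $\mu$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy.

### 3.2 Earlier Work on the Determinant

Bajgar et al. [4] use the determinant in (2) in a sampler that moves in $Q$-space, and report that omitting it changes little in their experiments. Lazzati and Metelli [9] show that a uniform reward prior is biased among policies. For optimal experts they design a prior that cancels the determinant, and their reward centroid is then constant over the actions at unvisited states. Neither work bounds the influence of one state on the others.

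The same determinant is the partition function of random rooted forests [3]. The closest general bound on influences is that of Alimohammadi et al. [1], for laws whose generating polynomial has no zeros in a sector. By diagonal dominance, the flat-prior law of $\pi$ has this property for the sector $|\arg z|<\arccos\gamma$. Their method therefore gives a bound independent of $n$, and the aperture suggests the order $\sqrt H$. We use a different argument, which determines the worst case up to an additive $o(1)$.

## 4 The Reach of a Demonstration

We first treat the flat prior and then use the result to analyze the Gaussian prior. Set

$$s=\sqrt{1-\gamma^2},\qquad \theta=\sqrt{2\ln(1/\gamma)},\qquad \lambda=\frac{1-s}{\gamma}=\frac{\gamma}{1+s},$$

and let $\kappa\in(0,1)$ solve $\kappa e^{1-\kappa}=\gamma$. Note that $\theta\ge s$ and $\gamma(\lambda+\lambda^{-1})/2=1$.

### 4.1 Amplification

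**Definition 1 (Amplification)** *$\Gamma=\Gamma(\gamma)$ is the least constant such that*

$$\sum_{y\in\mathcal X}\mathrm{TV}(\mu_y,\mu'_y)\ \le\ \Gamma\cdot\mathrm{TV}(\mu_x,\mu'_x)$$

*in every finite MDP with discount $\gamma$, for any two flat-prior posteriors $\mu,\mu'$ whose evidence differs only at $x$.*

Normalize each $\phi_y$ to have mass one, and let $w(y,b)$ be the mass it gives to $\{\pi(y)=b\}$. Then $w$ is a stochastic policy. Under the flat prior,

$$\mu(\pi)\ \propto\ \det(I-\gamma\mathsf P_\pi)\prod_yw(y,\pi(y)). \tag{3}$$

Given $\pi$, the rows $A_y$ are independent, and the law of $A_y$ depends only on $\pi(y)$.

Fix $x$, and let $\mu^a$ be the law (3) with $w(x,\cdot)$ replaced by the point mass at $a$. To describe it, run the MDP from $X_0=x$ with first action $a$ and later actions $U_t\sim w(X_t,\cdot)$. Let $T\ge1$ be the time of first return to $x$, and let $\mathbb E_a$ denote expectation over this run. Any expression with a factor $\gamma^T$ is taken to be zero when $T=\infty$.

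**Lemma 2** *For $y\ne x$, let $f_y:\mathcal A\to\mathbb R$ have mean zero under $w(y,\cdot)$. Put*

$$F=\sum_{y\ne x}f_y(\pi(y)),\qquad S=\sum_{t=1}^{T-1}f_{X_t}(U_t).$$

*Then, for a constant $c$ that does not depend on $a$,*

$$\mathbb E_{\mu^a}F=c-\frac{\mathbb E_a[\gamma^TS]}{1-\mathbb E_a[\gamma^T]}. \tag{4}$$

**Proof:** For small $|\epsilon|$, let $w_\epsilon$ be the policy that plays $a$ at $x$ and has $w_\epsilon(y,b)=w(y,b)(1+\epsilon f_y(b))$ elsewhere. The determinant is linear in each row, so

$$Z(\epsilon):=\sum_\pi\det(I-\gamma\mathsf P_\pi)\prod_yw_\epsilon(y,\pi(y))=\det(I-\gamma\mathsf P_{w_\epsilon}).$$

The first expression shows that $(\ln Z)'(0)=\mathbb E_{\mu^a}F$.

Let $Z^\circ(\epsilon)$ be the minor obtained by deleting row and column $x$. It does not depend on $a$. Expanding the Schur complement as a sum over paths gives

$$Z(\epsilon)=Z^\circ(\epsilon)\big(1-\mathbb E_{a,\epsilon}[\gamma^T]\big),\qquad \mathbb E_{a,\epsilon}[\gamma^T]=\mathbb E_a\Big[\gamma^T\prod_{t=1}^{T-1}\big(1+\epsilon f_{X_t}(U_t)\big)\Big].$$

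The last expectation has derivative $\mathbb E_a[\gamma^TS]$ at zero. Termwise differentiation is valid because $\gamma(1+|\epsilon|\max|f|)<1$ for small $\epsilon$. This proves (4) with $c=(\ln Z^\circ)'(0)$. □

Our lower bounds use the following *corridor*, of length $L\ge2$ and leak $p\in[0,1)$. Put $g=\gamma(1-p)$ and $s_p=\sqrt{1-g^2}$. There are states $1,\dots,L$, three absorbing states $o,o_+,o_-$, and two actions $\pm1$. At $x\in\{1,\dots,L\}$, action $\pm1$ leads to $o_\pm$ with probability $p$ and to $x\pm1$ otherwise. If $x\pm1$ is outside the corridor, the mass $1-p$ is split: $(1-s_p)/\gamma$ stays at $x$ and the rest goes to $o$. This is possible since $1-s_p\le g$.

**Lemma 3** *In the corridor, with the flat prior and uniform $w$, the sequence $\pi(1),\dots,\pi(L)$ is a stationary symmetric Markov chain with*

$$\mathbb E[\pi(x)\pi(y)]=q^{|x-y|},\qquad q=\frac{1-s_p}{1+s_p},\qquad \sum_{j\in\mathbb Z}q^{|j|}=\frac1{s_p}.$$

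**Proof:** The absorbing states contribute a constant factor to the determinant. Restricted to $\{1,\dots,L\}$, each row of $\gamma\mathsf P_\pi$ has one nonzero entry. The remaining factor is therefore the product, over cycles, of one minus the weight of the cycle.

Each adjacent pair $(+,-)$ contributes $s_p^2$, and each outward action at an end contributes $s_p$. The number of pairs $(+,-)$ minus the number of pairs $(-,+)$ equals $\mathbf 1[\pi(1)=+]-\mathbf 1[\pi(L)=+]$. So the product is $s_p^{D+1}$, where $D$ is the number of sign changes. Thus $\pi(1)$ is uniform, and sign changes occur independently with probability $s_p/(1+s_p)$. □

### 4.2 The Flat Prior

**Theorem 4** *For every $\gamma\in(0,1)$,*

$$\frac1s\ \le\ \Gamma\ \le\ 1+\frac\kappa\theta\ \le\ \frac1s+\frac\theta2 .$$

*If Definition 1 is restricted to two actions and to uniform $w(y,\cdot)$ at all $y\neq x$, the least constant is exactly $1/s$.*

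**Proof:** *Lower bound.* Take the corridor with $p=0$, and compare the observations $\pi(x)=+1$ and $\pi(x)=-1$ at its middle state. By Lemma 3, the distance at $y$ is $q^{|x-y|}$. The sum tends to $1/s$ as $L\to\infty$.

*Reduction.* Fix actions $a,a'$. For each $y\ne x$, choose a set of actions $E_y$ with

$$\mu^a_y(E_y)-\mu^{a'}_y(E_y)=\mathrm{TV}(\mu^a_y,\mu^{a'}_y),$$

and put $f_y=2(\mathbf 1_{E_y}-w(y,E_y))$. Suppose that, for both signs and every first action,

$$\mathbb E[\gamma^T(C\pm S)]\le C. \tag{5}$$

Then the fraction in (4) has absolute value at most $C$, and so

$$\sum_{y\ne x}\mathrm{TV}(\mu^a_y,\mu^{a'}_y)=\tfrac12\big(\mathbb E_{\mu^a}F-\mathbb E_{\mu^{a'}}F\big)\le C.$$

The laws of $\pi$ under $\mu$ and $\mu'$ are mixtures of the same laws $\mu^a$, with weights $\mu_x$ and $\mu'_x$. Coupling these weights optimally gives $\Gamma\le1+C$.

*General case.* Each $f_y$ is centered and takes values in an interval of length two. Hoeffding's lemma [8] gives

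$$\sum_bw(y,b)e^{\pm\theta f_y(b)}\le e^{\theta^2/2}=1/\gamma .$$

Hence $\prod_{j=1}^{t\wedge(T-1)}\gamma e^{\pm\theta f_{X_j}(U_j)}$ is a nonnegative supermartingale with respect to the history up to $X_{t+1}$. By Fatou's lemma,

$$\mathbb E[\gamma^Te^{\pm\theta S}]\le\gamma .$$

Take $C=\kappa/\theta$. Since $z\le e^{\theta z-1}/\theta$ for all real $z$,

$$\mathbb E[\gamma^T(C\pm S)]\le\gamma e^{\kappa-1}/\theta=C,$$

which is (5).

To simplify the bound, use $e^{-\theta}\le1-\theta+\theta^2/2$. It shows that the increasing function $k\mapsto ke^{1-k}$ on $(0,1)$ is at least $\gamma$ at $k=e^{-\theta}$. So $\kappa\le e^{-\theta}$, and

$$1+\kappa/\theta\le1/\theta+\theta/2\le1/s+\theta/2 .$$

*Two actions with uniform weights.* Here each $E_y$ can be taken to be a singleton, so the increments of $S$ are fair signs. The same supermartingale argument gives $\mathbb E[\gamma^T\lambda^{\mp S}]\le\gamma$.

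Since $\lambda^{-1}\ge1+s$ and $\lambda\ge1-s$, Bernoulli's inequality yields $1+si\le\lambda^{-i}$ for every integer $i$. With $C=1/s-1$ and $i=\pm S-1$, this reads $C\pm S\le\lambda^{1\mp S}/s$. Therefore

$$\mathbb E[\gamma^T(C\pm S)]\le\gamma\lambda/s=C.$$

This is again (5), and it gives the constant $1/s$. □

The square root appears because a martingale that runs for about $H$ steps moves by about $\sqrt H$. The same mechanism bounds the total influence of a monotone decision tree [14]. Inequality (5) concerns a discounted stopping problem of the kind studied in [7].

The restriction in the last part of Theorem 4 is needed, because suitable evidence at other states slightly improves on the corridor.

**Proposition 5** *$\Gamma>1/s$ for every $\gamma\in(0,1)$.*

**Proof:** Let $C=1/s-1$ and consider the following game, started at $S=0$. In each round the player picks $u\in(0,1)$, draws $\xi\sim\mathrm{Bernoulli}(u)$, and adds $2(\xi-u)$ to $S$. Stopping after $\tau\ge1$ rounds pays $\gamma^{\tau+1}(C+S)$, and abandoning pays zero.

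A strategy of bounded duration defines an MDP with evidence. Its states are the histories, $\xi$ is the action, and $u$ gives the weights $w$. Stopping leads to $x$, and abandoning leads to an absorbing state. Attach one copy to each of two actions at $x$, and take $f_y=\pm2(\xi-u)$ with opposite signs on the two copies. If the expected payoff exceeds $C$, the two means in (4) differ by more than $2C$, so $\Gamma>1+C$.

Playing $u=1/2$ until $S=1$ has expected discount $\lambda^{j+1}$ from level $-j$. Its expected payoff from zero is thus $\gamma\lambda/s=C$.

To improve it, let $\psi_u(t)=\gamma\,\mathbb Ee^{2t(\xi-u)}$ and $\zeta=\ln(1/\lambda)$. We have $\psi_{1/2}(\zeta)=1$, and $\partial_u\ln\psi_u(\zeta)=2\tanh\zeta-2\zeta<0$ at $u=1/2$. Since $\psi_u(0)<1$, there are $u<1/2$ and $t\in(0,\zeta)$ with $\psi_u(t)=1$.

From level $-j$, play this $u$ until $S\ge1$, at which time $S\le3$. Optional stopping shows that the expected discount is at least $e^{-t(j+3)}$, which exceeds $\lambda^{j+1}$ for large $j$. Switching to this rule on reaching $-j$ raises the expected payoff strictly above $C$. Abandoning after a sufficiently large number of rounds preserves the strict inequality. □

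### 4.3 The Gaussian Prior

For finite $\sigma$, the states also interact through the unknown potential $V$. We say that the posterior (2) has *imprecision at most $\rho$* if every $\phi_x$ is supported on a set of Euclidean diameter at most $\delta$, where

$$\rho=\frac{\delta^2}{4\sigma^2}.$$

This describes a perturbed policy observed to finite precision. Flat-prior posteriors are assigned imprecision zero, whatever the evidence.

We now allow an arbitrary update of the posterior, such as one caused by a comparison of trajectories or a demonstration in another environment.

**Definition 6 (Susceptibility)** *$\chi(\gamma,\rho)\in(0,\infty]$ is the least constant such that*

$$2\sum_y\mathrm{TV}(\nu_y,\mu_y)^2\ \le\ \chi\cdot\mathrm{KL}(\nu\,\|\,\mu)$$

*in every finite MDP with discount $\gamma$, for every posterior $\mu$ of imprecision at most $\rho$ and every law $\nu$ of $A$.*

In particular, an update with $\mathrm{KL}\le1$ moves at most $\chi/(2\varepsilon^2)$ of the marginals by $\varepsilon$ or more. We first turn Theorem 4 into a variance bound.

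**Lemma 7** *Let $f_y$ be measurable and, on the support of $\phi_y$, take values in an interval of length $2c_y$. Under the flat prior,*

$$\mathrm{Var}\Big(\sum_yf_y(A_y)\Big)\le\Gamma\sum_yc_y^2 .$$

**Proof:** Discard the terms with $c_y=0$, and let $\bar f_y(b)=\mathbb E[f_y(A_y)\mid\pi(y)=b]$. For $y\ne x$, conditional independence gives

$$\mathrm{Cov}(f_x,f_y)=\tfrac12\sum_{a,a'}\mu_x(a)\mu_x(a')\big(\bar f_x(a)-\bar f_x(a')\big)\big(\mathbb E_{\mu^a}\bar f_y-\mathbb E_{\mu^{a'}}\bar f_y\big).$$

The last factor has absolute value at most $2c_y\mathrm{TV}(\mu_y^a,\mu_y^{a'})$, and these distances sum over $y\ne x$ to at most $\Gamma-1$. Two independent copies of a variable confined to an interval of length $2c_x$ have mean absolute difference at most $c_x$. Also $\mathrm{Var}(f_x)\le c_x^2$.

The symmetric matrix with entries $\mathrm{Cov}(f_x,f_y)/(c_xc_y)$ therefore has absolute row sums at most $\Gamma$, and hence operator norm at most $\Gamma$. Evaluating its quadratic form at the vector $c$ gives the claim. □

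**Theorem 8** *For every $\gamma\in(0,1)$ and $\rho\ge0$,*

$$\Big(\frac1\Gamma-\rho\Big)_+\ \le\ \frac1{\chi(\gamma,\rho)}\ \le\ (s-\rho)_+ . \tag{6}$$

*Moreover, if $\rho>s$, there is $\varepsilon>0$ with the following property. For every $N$, some posterior of imprecision at most $\rho$ has a state whose optimal action, once revealed, moves at least $N$ marginals by $\varepsilon$ or more, with $\mathrm{KL}\le1$.*

**Proof:** *Upper bound on $\chi$.* Assume $\Gamma\rho<1$ and put $\bar\chi=\Gamma/(1-\Gamma\rho)$. Let $F=\sum_yf_y(A_y)$ be as in Lemma 7. We claim that

$$\mathrm{Var}_\mu F\le\bar\chi\|c\|^2. \tag{7}$$

For the flat prior this follows from Lemma 7. For finite $\sigma$ we use a Gaussian decomposition in the manner of Bauerschmidt and Bodineau [5].

Let the columns of $R$ be an orthonormal basis of the range of $B$, and put $Y=R^\top A/\sigma$. Then $\mathcal E(A)=\|A\|^2-\sigma^2\|Y\|^2$. So $\mu$ is the $A$-marginal of the law of $(A,z)$, $z\in\mathbb R^n$, proportional to

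$$\det(I-\gamma\mathsf P_\pi)\exp\Big(-\frac{\|A\|^2}{2\sigma^2}+z\cdot Y-\frac{\|z\|^2}2\Big)\prod_x\phi_x(dA_x)\,dz .$$

Both $\|A\|^2$ and $z\cdot Y$ are sums over states. Given $z$, the law of $A$ is thus a flat-prior posterior whose evidence has the same supports. For $v\in\mathbb R^n$, the term of $v\cdot Y$ at state $y$ ranges in an interval of length at most $2\sqrt\rho\,\|(Rv)_y\|$. Lemma 7 and the triangle inequality give

$$\mathrm{Var}(F+v\cdot Y\mid z)\le\Gamma\big(\|c\|+\sqrt\rho\,\|v\|\big)^2. \tag{8}$$

Write the density of $z$ as $e^{-\Psi}$. Applying (8) with $F=0$,

$$\nabla^2\Psi=I-\mathrm{Cov}(Y\mid z)\succeq(1-\Gamma\rho)I .$$

For a smooth density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, the Brascamp–Lieb inequality [6] states that $\mathrm{Var}\,h\le\mathbb E[\nabla h^\top(\nabla^2\Psi)^{-1}\nabla h]$ for every smooth $h$ of finite variance. We apply it to the bounded function $h(z)=\mathbb E[F\mid z]$, whose gradient is $\mathrm{Cov}(Y,F\mid z)$. This yields

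$$\begin{aligned}
\mathrm{Var}_\mu F&\le\mathbb E\big[\mathrm{Var}(F\mid z)+\nabla h^\top(\nabla^2\Psi)^{-1}\nabla h\big]\\
&=\mathbb E\,\sup_v\big[\mathrm{Var}(F+v\cdot Y\mid z)-\|v\|^2\big]\\
&\le\sup_{t\ge0}\big[\Gamma(\|c\|+\sqrt\rho\,t)^2-t^2\big]=\bar\chi\|c\|^2,
\end{aligned}$$

which is (7).

We pass from variance to entropy through exponential tilts, an idea also used in [2]. The law proportional to $e^{tF}\mu$ is a posterior with the same supports, so (7) holds for it too. Integrating twice in $t$ gives

$$\ln\mathbb E_\mu e^{F-\mathbb E_\mu F}\le\bar\chi\|c\|^2/2 .$$

The variational formula for relative entropy then gives

$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu F-\mathbb E_\mu F-\bar\chi\|c\|^2/2 .$$

Choose $E_y$ with $\nu_y(E_y)-\mu_y(E_y)=\mathrm{TV}(\nu_y,\mu_y)$, and take $f_y=2c_y\mathbf 1[\pi(y)\in E_y]$ with $c_y=2\,\mathrm{TV}(\nu_y,\mu_y)/\bar\chi$. The right-hand side becomes $2\sum_y\mathrm{TV}(\nu_y,\mu_y)^2/\bar\chi$. Hence $\chi\le\bar\chi$.

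*Construction for the lower bounds.* Let $\rho>0$ and take the corridor with leak $p>0$. For each $x\in\{1,\dots,L\}$, add $M$ auxiliary states at which one action leads to $x$ and the other to $o$. No transition enters these states, so the determinant is unchanged.

At the auxiliary and absorbing states, let the evidence be the point mass at zero. At corridor states, let it give equal mass to $(0,-\ell)$ and $(-\ell,0)$, where $\ell=\delta/\sqrt2$. Thus $A(x,\pm1)=-\ell/2\pm\ell\pi(x)/2$.

After minimizing over their own potentials, the auxiliary states add

$$\tfrac12M\gamma^2\sum_{x=1}^L\big(V(x)-V(o)\big)^2$$

to $\|A+BV\|^2$. The remaining terms are coercive in the remaining potentials. As $M\to\infty$, the value $\mathcal E(A)$ therefore tends to the minimum of those terms subject to $V(1)=\dots=V(L)=V(o)$.

Under this constraint, write $V(o_\pm)=\bar v\pm\beta/(\gamma p)$. Then $(BV)(x,\pm1)=u\mp\beta$, where $u=(1-g)V(o)-\gamma p\bar v$. The objective splits into a function of $(V(o),\bar v)$ that does not involve $\pi$, plus

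$$2\sum_{x=1}^L\big(\ell\pi(x)/2-\beta\big)^2+2K\beta^2,\qquad K=\frac{2(1-\gamma)^2}{(\gamma p)^2}.$$

Put $W=\sum_{x=1}^L\pi(x)$. The minimum over $\beta$ is a constant minus $\ell^2W^2/(2(L+K))$. So, as $M\to\infty$, the law of $(\pi(1),\dots,\pi(L))$ converges to

$$\mu^\infty\ \propto\ \exp\Big(\frac{\rho W^2}{2(L+K)}\Big)\mu^0, \tag{9}$$

where $\mu^0$ is the chain of Lemma 3. This is an Ising chain with a mean-field term, a model going back to Nagle [11]. It is invariant under $\pi\mapsto-\pi$. For $\rho=0$, the flat prior gives (9) directly.

*Lower bound on $\chi$.* Apply Definition 6 to $\nu\propto e^{tW}\mu$ and let $t\to0$. We obtain

$$\sum_{y=1}^L\mathrm{Cov}(\pi(y),W)^2\le\chi\,\mathrm{Var}\,W .$$

By Cauchy–Schwarz, $\chi\ge\mathrm{Var}(W)/L$. Letting $M\to\infty$, we find for every $b>0$

$$\chi\ \ge\ \mathbb E_{\mu^\infty}[W^2/L]\ \ge\ \mathbb E_{\mu^\infty}\big[W^2/L\ \big|\ |W|\le b\sqrt L\big].$$

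Suppose $\rho<s$, so that $\rho<s_p$. Under $\mu^0$, the central limit theorem for finite Markov chains gives $W/\sqrt L\Rightarrow N(0,1/s_p)$. The right-hand side therefore converges to the second moment of $N(0,1/(s_p-\rho))$ conditioned on $[-b,b]$. Letting $b\to\infty$ and then $p\to0$ gives $\chi\ge1/(s-\rho)$. Since $\chi$ is nondecreasing in $\rho$, it is infinite for $\rho\ge s$. This proves (6).

*Unbounded reach.* Let $\rho>s$, and choose $p>0$ with $s_p<\rho$. The two-by-two transfer matrix of the chain gives

$$\lim_{L\to\infty}\frac1L\ln\mathbb E_{\mu^0}e^{tW}=\ln\frac{\cosh t+\sqrt{\cosh^2t-g^2}}{1+s_p}=\frac{t^2}{2s_p}+O(t^4).$$

By completing the square, the normalizer of (9) is at least $e^{-t^2(L+K)/(2\rho)}\,\mathbb E_{\mu^0}e^{tW}$. Fixing a small $t>0$, we see that it exceeds $e^{\rho\omega L}$ for some $\omega>0$ and all large $L$. The configurations with $W^2\le\omega L^2$ contribute at most $e^{\rho\omega L/2}$ to it. Hence $\mathbb E_{\mu^\infty}W^2\ge\omega L^2/2$ for large $L$.

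Some state $x$ then has $\sum_y\mathbb E[\pi(x)\pi(y)]\ge\omega L/2$. At least $\omega L/4$ of these correlations are at least $\omega/4$. By symmetry, revealing $\pi(x)$ has $\mathrm{KL}=\ln2$ and moves each corresponding marginal by at least $\omega/8$. The assertion follows with $\varepsilon=\omega/9$, taking $L$ and then $M$ large. □

The critical imprecision thus lies in $[1/\Gamma,s]$. By Theorem 4, the endpoints have ratio at most $1+s\theta/2$, which is $1+O(1-\gamma)$ as $\gamma\to1$. In terms of the diameter, the transition occurs at

$$\delta\approx2\sigma(1-\gamma^2)^{1/4}.$$

For $\gamma=0.99$, the critical ratio $\delta/\sigma$ is between $0.750$ and $0.752$.

### 4.4 The State-by-State Solution Revisited

A learner that places independent priors on the rows of the policy, and then applies the closed form of [10], has amplification one. We can now bound how much more a reward prior extracts from each observation. Define the *score* of a posterior as $\sum_y\max_a\mu_y(a)$. This is the expected number of states at which the best guess of the optimal action is correct.

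**Corollary 9**

*(a) Under the flat prior, $k$ adaptive queries for optimal actions raise the expected score by at most $k\Gamma(1-1/m)$. With two actions, gains arbitrarily close to $k/(2s)$ occur.*

*(b) At imprecision $\rho<1/\Gamma$, any feedback having mutual information $J$ with $A$ raises the expected score by at most $\sqrt{n\chi J/2}$.*

**Proof:** An update raises the score by at most $\sum_y\mathrm{TV}(\nu_y,\mu_y)$. For a query at $x$, the expectation of this sum is at most

$$\Gamma\sum_a\mu_x(a)(1-\mu_x(a))\le\Gamma(1-1/m).$$

The updated law is again a flat-prior posterior, so the bound can be iterated. For tightness, query $k$ widely separated states of a long corridor and copy the nearest answer. At distance $j$ this guess is correct with probability $(1+q^j)/2$, by Lemma 3.

Part (b) follows from Definition 6, the Cauchy–Schwarz and Jensen inequalities, and $\mathbb E\,\mathrm{KL}(\nu\|\mu)=J$. □

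## 5 A Simple Example

Consider the grid $\mathbb Z_N^d$, $N\ge3$, with the $m=2d$ unit moves as actions, the flat prior, and no data. We compare two demonstrations at the origin, one showing the move $a$ and the other $-a$.

Let $G(y)=\sum_t\gamma^t\mathsf P_w^t(0,y)$ be the discounted Green function of simple random walk, and put $D_b(y)=\gamma G(y+b)-G(y)$. We apply Lemma 2 with $f_y=\mathbf 1_{\{b\}}-1/m$ at a single state $y\neq0$. Three quantities are needed:

- By symmetry, $1-\mathbb E_a\gamma^T=1/G(0)$.
- The discounted number of visits to $y$ before $T$ is $\gamma G(y-a)-\mathbb E_a[\gamma^T]\,G(y)$.
- The expected discount for reaching the origin from $z$ is $G(z)/G(0)$.

Substituting them in (4) gives

$$\mu^a_y(b)-\mu^{-a}_y(b)=\frac1m\big(D_a(y)-D_{-a}(y)\big)D_b(y).$$

Note that $D_a(0)=D_{-a}(0)$. Keeping only $b=\pm a$ gives a lower bound on the total effect, and Cauchy–Schwarz gives an upper bound:

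$$\frac1{2m}\|D_a-D_{-a}\|^2\ \le\ \sum_{y\ne0}\mathrm{TV}(\mu_y^a,\mu_y^{-a})\ \le\ \|D_a\|^2 .$$

The Fourier transform of $G$ is $(1-\frac\gamma d\sum_i\cos k_i)^{-1}$. Fix $d$, let $N\to\infty$, and apply Parseval's identity. For $\gamma\ge1/2$, both bounds are within constant factors of

$$\int_{\|k\|\le1}\frac{\|k\|^2}{(H^{-1}+\|k\|^2)^2}\,dk .$$

This has order $\sqrt H$ for $d=1$, order $\ln H$ for $d=2$, and order $1$ for $d\ge3$. The slow growth in the plane is consistent with the small practical effect of the determinant reported in [4].

## 6 Concluding Remarks

Our upper bounds rely on rewards that depend on both state and action. With state-only rewards, suppose every state chooses between the same two absorbing states. One observed optimal action then reveals all the others, at any discount factor.

The shape of the prior also matters. At unobserved states, our flat model bounds the advantages and not the rewards. Theorem 8 shows that a prior that controls the rewards themselves can behave very differently when the evidence is coarse. Its upper bound holds for all evidence of the stated diameter. Its lower bound uses two-point evidence, and we do not claim the same threshold for every family of likelihoods.

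Two small gaps remain. We have no closed form for $\Gamma$, which by Proposition 5 is strictly larger than $1/s$. We also do not know whether the right-hand inequality in (6) is an equality. If it is, the critical diameter is exactly $2\sigma(1-\gamma^2)^{1/4}$ at every discount factor.
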